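\documentclass{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\allowdisplaybreaks

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tp}{\mathsf{t}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfw}{\mathsf{w}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bs}{\boldsymbol}
\newcommand{\erfc}{\operatorname{erfc}}

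\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Scaling limits of the overlaps of ISUE]{A short proof of the scaling limits of the overlaps\\ for the induced spherical unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Noda's theorem on the scaling limits of the $k$-point conditional overlaps of the induced spherical unitary ensemble. It covers the diagonal and off-diagonal overlaps, for each fixed $k$, in the strongly non-unitary (bulk and edge), weakly non-unitary and singular origin regimes. A commutation identity for bidiagonal matrices expresses the overlap kernel through the eigenvalue kernel and two boundary terms, so that no orthogonal polynomials have to be constructed. Three misprints and one normalising factor in the original statement are corrected.
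\end{abstract}

\maketitle

\section{Introduction}\label{Section1}

The overlaps of left and right eigenvectors measure the sensitivity of the spectrum of a non-normal matrix. For the complex Ginibre ensemble, Chalker and Mehlig \cite{CM98,MC00} wrote their expectations, given all eigenvalues, as products over the spectrum. Walters and Starr \cite{WS15} found the mean diagonal overlap at finite size and at the edge, and Bourgade and Dubach \cite{BD20} found its limiting law in the bulk. Dubach \cite{D21} extended the product formulas to the spherical and truncated unitary ensembles.

Akemann, Tribe, Tsareas and Zaboronski \cite{ATTZ,ATTZ2} discovered that the mean Ginibre overlaps, conditioned on $k$ eigenvalues, are determinantal, and they computed the bulk and edge limits. Noda carried out this programme for the induced Ginibre ensemble \cite{N23} and for the induced spherical unitary ensemble \cite{N}. A Pfaffian counterpart appears in \cite{ABN24}. The subject of this note is the main theorem of \cite{N}, which gives the scaling limits in three regimes of the parameters.

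The proofs in \cite{ATTZ,N23,N} share one plan, and we know of no other proof of this theorem. The conditional overlaps are determinants of a kernel built from the inverse of a tridiagonal moment matrix. One finds the LDU decomposition of this matrix by solving a three-term recurrence. This yields planar orthogonal polynomials, and a triple sum for the kernel. A long computation then reduces the triple sum to single sums. In the resulting formula of \cite{N}, the leading terms cancel at the outer edge and in the weakly non-unitary regime, so the sums must be expanded beyond leading order.

Our proof needs none of these steps. The moment matrix has the form $A^*A+1$ in suitable bases, where $A$ is multiplication by $z-\lambda$. Inverting it is equivalent to inverting $AA^*+1$. The main observation is that the latter matrix factorises exactly as $\wh A^*\wh A$, where $\wh A$ is again multiplication by $z-\lambda$, for new norms of the monomials (Lemma~\ref{Lem_Factor}). This is a finite-dimensional form of the relation $aa^*=a^*a+1$ for the harmonic oscillator, and it is checked by comparing three diagonals. It gives the overlap kernel at once in terms of the eigenvalue kernel and two monomials, one for each edge of the spectrum (Theorem~\ref{Thm_Finite}). Limits can then be taken term by term. Away from the origin, the only asymptotic input is the Gaussian limit of a beta density. At the origin it is the termwise limit of a power series.

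Several ingredients come from earlier work. The deformed weight, and the passage from the diagonal to the off-diagonal overlap by exchanging $\bar z_1$ and $\bar z_2$, are due to \cite{ATTZ} and, in the spherical case, to \cite{N}. The boundary term at the inner edge already occurs in the function $\wh q$ of \cite{N}. Reversing the order of two factors is the classical commutation method, see \cite{De78}. We also use the planar Christoffel formula, see \cite{AV03}, and the representation of the eigenvalue kernel by incomplete beta functions, see \cite{FF11,BF23}. We prove these facts in the form in which they are needed.

\subsection*{Organisation of this paper}
Section~\ref{Section2} defines the ensemble and the conditional overlaps. Section~\ref{Section3} states the finite $N$ formula and the scaling limits, and lists the corrections to the statement in \cite{N}. Section~\ref{Section4} proves the formula and Section~\ref{Section5} proves the limits. Section~\ref{Section6} contains some final comments.

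\section{Preliminaries}\label{Section2}

\subsection{Induced spherical unitary ensemble}
Let $N\ge2$, let $n\ge N$ and $L\ge0$ be real, and put $m=n+L$. The ensemble consists of complex $N\times N$ matrices $X$ with density proportional to $\det(XX^\dagger)^L\det(1+XX^\dagger)^{-m-N}$. With respect to $dA(z)=d^2z/\pi$, its eigenvalues have the joint density \cite{FF11}
\[
p_N(z_1,\dots,z_N)=\frac1{Z_N}|\Delta(z_1,\dots,z_N)|^2\prod_{j=1}^Nw(z_j),\qquad w(z)=\frac{|z|^{2L}}{(1+|z|^2)^{m+1}}.
\]
Here $\Delta$ is the Vandermonde determinant, $Z_N=N!\,h_0\cdots h_{N-1}$, and
\begin{equation}\label{hj}
h_j=\int_\C|z|^{2j}w(z)\,dA(z)=\frac{\Gamma(j+L+1)\Gamma(n-j)}{\Gamma(m+1)},\qquad 0\le j\le N-1.
\end{equation}
The droplet is $S=\{z\in\C:r_1\le|z|\le r_2\}$, where $r_1^2=L/n$ and $r_2^2=(N+L)/(n-N)\in(0,\infty]$. We zoom in at a point $p$ in one of the following four cases, each of which comes with an exponent $q$.
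\begin{itemize}
\item[$(\mathbf b)$] \emph{Strongly non-unitary regime, bulk.} $L=aN$ and $n=(b+1)N$ with fixed $a,b\ge0$; $p\in\operatorname{int}S$; $q=1$.
\item[$(\mathbf e)$] \emph{Strongly non-unitary regime, edge.} $L$ and $n$ are as in $(\mathbf b)$; either $p=r_2$ and $b>0$ (outer edge), or $p=r_1$ and $a>0$ (inner edge); $q=1/2$.
\item[$(\mathbf w)$] \emph{Weakly non-unitary regime.} $n=N^2/\rho^2$ and $L=n-N$ with fixed $\rho>0$; $p=1$; $q=0$.
\item[$(\mathbf s)$] \emph{Singular origin regime.} $L>0$ is fixed and $n=(b+1)N$ with fixed $b\ge0$; $p=0$; $q=1$.
\end{itemize}
We put $\fs=-1$ at the inner edge and $\fs=1$ otherwise.

\subsection{Overlaps for the induced spherical ensemble}
Let $L_j$ and $R_j$ be left and right eigenvectors with $L_i^\tp R_j=\delta_{i,j}$. The overlaps are $\mathcal O_{i,j}=(L_i^\dagger L_j)(R_i^\dagger R_j)$. The theorem of \cite{N} concerns the following $k$-point functions of $\bs z=(z_1,\dots,z_k)$, which are associated with $\mathcal O_{1,1}$ and $\mathcal O_{1,2}$ and which we take as definitions:
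\begin{align}
D_{1,1}^{(N,k)}(\bs z)&=\frac{N!}{(N-k)!}\int_{\C^{N-k}}\prod_{j=2}^N\Bigl(1+\frac{(1+|z_1|^2)(1+|z_j|^2)}{m|z_1-z_j|^2}\Bigr)\,p_N\prod_{j>k}dA(z_j),\label{D11}\\
D_{1,2}^{(N,k)}(\bs z)&=\frac{N!}{(N-k)!}\int_{\C^{N-k}}\frac{-1}{m|z_1-z_2|^2}\prod_{j=3}^N\Bigl(1+\frac{(1+z_1\bar z_2)(1+|z_j|^2)}{m(z_1-z_j)(\bar z_2-\bar z_j)}\Bigr)\,p_N\prod_{j>k}dA(z_j).\label{D12}
\end{align}
Here $k\ge1$ in \eqref{D11} and $k\ge2$ in \eqref{D12}. On the normalisation of \eqref{D12}, see Remark~\ref{Rem_Corr}.

Both functions come from a single polynomial. Put
\[
\varpi(z|\lambda,\mu)=(z-\lambda)(\bar z-\mu)+\frac{(1+\lambda\mu)(1+|z|^2)}{m},
\]
and for $\bs u,\bs v\in\C^k$ define
\begin{equation}\label{DN}
\begin{split}
\cD_N(\bs u,\bs v)=\frac{N!}{(N-k)!\,Z_N}\int_{\C^{N-k}}&\Delta(u_2,\dots,u_k,\bar z_{k+1},\dots,\bar z_N)\,\Delta(v_2,\dots,v_k,z_{k+1},\dots,z_N)\\
&\times\prod_{j>k}\varpi(z_j|v_1,u_1)\,w(z_j)\,dA(z_j).
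\end{split}
\end{equation}
Let $T$ exchange the first two entries of a vector. Cancelling the denominators in \eqref{D11} and \eqref{D12} against the Vandermonde determinant gives
\begin{equation}\label{Reduction}
\begin{split}
D_{1,1}^{(N,k)}(\bs z)&=\cD_N(\bar{\bs z},\bs z)\prod_{j=1}^kw(z_j)\prod_{j=2}^k\varpi(z_j|z_1,\bar z_1),\\
D_{1,2}^{(N,k)}(\bs z)&=-\frac1m\,\cD_N(T\bar{\bs z},\bs z)\prod_{j=1}^kw(z_j)\prod_{j=3}^k\varpi(z_j|z_1,\bar z_2).
\end{split}
\end{equation}

\section{Main results}\label{Section3}

We begin with the finite $N$ formula. For $\lambda,\mu\in\C$, write
\begin{equation}\label{alphabeta}
x=\lambda\mu,\qquad \alpha=\frac{mx}{1+x}-L,\qquad \beta=N-\alpha,\qquad c_\ell=\frac{\Gamma(m)}{\Gamma(\ell)\Gamma(m-\ell)},
\end{equation}
with $c_0=c_m=0$. Define the polynomials
\begin{equation}\label{Rdef}
R(t)=\frac{1+t}{m}\sum_{j=0}^{N-1}\frac{t^j}{h_j},\qquad \wh R(t)=R(t)+\frac{c_L}{\alpha}+\frac{c_{L+N}}{\beta}\,t^N.
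\end{equation}
The sum in $R$ is the kernel of the eigenvalue process. Throughout, an empty determinant equals $1$.

\begin{thm}\label{Thm_Finite}
Let $1\le k\le N$ and $(\lambda,\mu)=(v_1,u_1)$. Then, as rational functions of $\bs u$ and $\bs v$,
\begin{equation}\label{FiniteD}
\cD_N(\bs u,\bs v)=\frac{(1+x)\alpha\beta}{x}\,\wh R(x)\det_{2\le i,j\le k}\bigl(\cK_N(u_i,v_j)\bigr),
\end{equation}
where
\begin{equation}\label{FiniteK}
\cK_N(u,v)=\frac{m\,R(uv)}{(1+uv)(u-\mu)(v-\lambda)}-\frac{1+x}{(u-\mu)^2(v-\lambda)^2}\Bigl(\wh R(uv)-\frac{\wh R(u\lambda)\wh R(\mu v)}{\wh R(x)}\Bigr).
\end{equation}
\end{thm}

To state the scaling limits, let $\theta\in\R$ and set
\[
\nu=\frac{\sqrt{m+1}}{1+|p|^2},\qquad z_j=e^{i\theta}\Bigl(p+\fs\frac{\zeta_j}{\nu}\Bigr).
\]
In the notation of \cite{N}, $\nu^2=N\delta_N(p)$. The rescaled overlaps are
\begin{equation}\label{Rescaled}
\mathfrak D_{1,1}^{(N,k)}(\bs\zeta)=\nu^{-2k}D_{1,1}^{(N,k)}(\bs z),\qquad
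\mathfrak D_{1,2}^{(N,k)}(\bs\zeta)=(1+|p|^2)^2\,\nu^{-2k}D_{1,2}^{(N,k)}(\bs z).
\end{equation}
In each case $*\in\{\mathbf b,\mathbf e,\mathbf w,\mathbf s\}$ the limit involves a kernel $\cK^{(*)}(\xi,\eta)$ and a weight $\omega^{(*)}(\zeta)$. Both depend on two parameters $\chi,\chi'\in\C$, which we suppress. We abbreviate
\begin{gather*}
\sfa=\chi'+\chi,\qquad \sfb=\xi+\chi,\qquad \sfc=\chi'+\eta,\qquad \sfd=\xi+\eta,\\
f=(\xi-\chi')(\eta-\chi),\qquad f_\zeta=(\bar\zeta-\chi')(\zeta-\chi),\qquad \phi(y)=\frac{e^{-y^2/2}}{\sqrt{2\pi}},\qquad F(y)=\frac12\erfc\Bigl(\frac y{\sqrt2}\Bigr).
\end{gather*}
The next result is \cite[Theorem 3.4]{N}, with the corrections listed in Remark~\ref{Rem_Corr}.

\begin{thm}\label{MainResult}
Fix $k$ and one of the cases $*\in\{\mathbf b,\mathbf e,\mathbf w,\mathbf s\}$. Uniformly for $\bs\zeta$ in compact subsets of $\C^k$,
\begin{equation}\label{Lim11}
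\lim_{N\to\infty}N^{-q}\,\mathfrak D_{1,1}^{(N,k)}(\bs\zeta)=\Theta_1^{(*)}\det_{2\le i,j\le k}\Bigl(\omega^{(*)}(\zeta_i)\,\cK^{(*)}(\bar\zeta_i,\zeta_j)\Bigr)
\end{equation}
with $(\chi,\chi')=(\zeta_1,\bar\zeta_1)$, and for $k\ge2$,
\begin{equation}\label{Lim12}
\begin{split}
\lim_{N\to\infty}N^{-q}\,\mathfrak D_{1,2}^{(N,k)}(\bs\zeta)&=-\Theta_2^{(*)}\,\cK^{(*)}(\bar\zeta_1,\zeta_2)\\
&\quad\times\det_{3\le i,j\le k}\left(\frac{\omega^{(*)}(\zeta_i)}{\cK^{(*)}(\bar\zeta_1,\zeta_2)}
\det\begin{pmatrix}\cK^{(*)}(\bar\zeta_1,\zeta_2)&\cK^{(*)}(\bar\zeta_1,\zeta_j)\\ \cK^{(*)}(\bar\zeta_i,\zeta_2)&\cK^{(*)}(\bar\zeta_i,\zeta_j)\end{pmatrix}\right)
\end{split}
\end{equation}
with $(\chi,\chi')=(\zeta_1,\bar\zeta_2)$. The kernels, weights and prefactors are as follows.

\smallskip\noindent
\textup{\textbf{(I) Strongly non-unitary regime: bulk case.}}
\begin{gather*}
\cK^{(\mathbf b)}=\frac{d}{df}\,\frac{e^f-1}{f},\qquad \omega^{(\mathbf b)}(\zeta)=(1+f_\zeta)e^{-f_\zeta},\\
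\Theta_1^{(\mathbf b)}=\Theta_2^{(\mathbf b)}=\fc_{\mathbf b}=\frac{\bigl((b+1)|p|^2-a\bigr)\bigl(a+1-b|p|^2\bigr)}{(a+b+1)|p|^2},
\end{gather*}
where $\fc_{\mathbf b}=1$ if $a=p=0$.

\smallskip\noindent
\textup{\textbf{(II) Strongly non-unitary regime: edge case.}} Let
\begin{gather*}
\mathcal F(y)=e^{-y^2/2}-\sqrt{2\pi}\,yF(y),\qquad \fc_{1}=\sqrt{\frac{a+b+1}{2\pi(a+1)b}},\qquad \fc_{-1}=\sqrt{\frac{a+b+1}{2\pi a(b+1)}},\\
H=-\frac{\sqrt{2\pi}}{e^{\sfa^2/2}\mathcal F(\sfa)}\frac d{dy}\Bigl[e^{(\sfa+y)^2/2}\Bigl(e^{-f}F(\sfb+y)F(\sfc+y)-F(\sfd+y)F(\sfa+y)+fF(\sfd)F(\sfa+y)\Bigr)\Bigr]_{y=0}.
\end{gather*}
Then
\begin{gather*}
\cK^{(\mathbf e)}=\frac{e^{\xi\eta}H}{f^2},\qquad \omega^{(\mathbf e)}(\zeta)=(1+f_\zeta)e^{-|\zeta|^2},\\
\Theta_1^{(\mathbf e)}=\fc_\fs\mathcal F(\zeta_1+\bar\zeta_1),\qquad
\Theta_2^{(\mathbf e)}=\fc_\fs\mathcal F(\zeta_1+\bar\zeta_2)\,e^{-|\zeta_1-\zeta_2|^2-\bar\zeta_1\zeta_2}.
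\end{gather*}

\smallskip\noindent
\textup{\textbf{(III) Weakly non-unitary regime.}} Let $r=\rho/\sqrt2$, $L_\rho(y)=\int_{-r}^r\phi(y-s)\,ds$, and
\begin{align*}
\mathcal L_\rho(y)&=(r^2-y^2)L_\rho(y)+(r+y)\phi(y-r)+(r-y)\phi(y+r),\\
\mathcal B(y,y')&=L_\rho(y)\bigl((r+\sfa)\phi(y'-r)+(r-\sfa)\phi(y'+r)\bigr),\\
\mathcal C(y,y')&=\phi(y-r)\phi(y'+r)+\phi(y+r)\phi(y'-r),\\
\mathcal H_\rho&=(r^2-\sfa^2)\bigl(e^f(f-1)L_\rho(\sfa)L_\rho(\sfd)+L_\rho(\sfb)L_\rho(\sfc)\bigr)+\mathcal B(\sfb,\sfc)+\mathcal B(\sfc,\sfb)+\mathcal C(\sfb,\sfc)\\
&\quad+e^f\bigl((f-1)\mathcal B(\sfd,\sfa)-\mathcal B(\sfa,\sfd)-\mathcal C(\sfa,\sfd)\bigr).
\end{align*}
Then
\[
\cK^{(\mathbf w)}=\frac{\mathcal H_\rho}{f^2\mathcal L_\rho(\sfa)},\qquad \omega^{(\mathbf w)}(\zeta)=(1+f_\zeta)e^{-f_\zeta},\qquad \Theta_l^{(\mathbf w)}=\mathcal L_\rho(\zeta_1+\bar\zeta_l)\quad(l=1,2).
\]

\smallskip\noindent
\textup{\textbf{(IV) Singular origin regime.}} Let $E(y)=\sum_{j\ge0}y^j/\Gamma(j+L+1)$ be the Mittag-Leffler function $E_{1,L+1}$, let $\mathcal E(y)=(y-L)E(y)+1/\Gamma(L)$, and let
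\begin{align*}
\mathcal S_L&=(\chi\chi'-L)\bigl(E(\xi\chi)E(\chi'\eta)-(1-f)E(\xi\eta)E(\chi\chi')\bigr)\\
&\quad+\frac{1}{\Gamma(L)}\bigl(E(\xi\chi)+E(\chi'\eta)-E(\xi\eta)-E(\chi\chi')+fE(\xi\eta)\bigr).
\end{align*}
Then
\[
\cK^{(\mathbf s)}=\frac{\mathcal S_L}{f^2\mathcal E(\chi\chi')},\qquad \omega^{(\mathbf s)}(\zeta)=(1+f_\zeta)|\zeta|^{2L}e^{-|\zeta|^2},\qquad
\Theta_l^{(\mathbf s)}=\frac{\mathcal E(\zeta_1\bar\zeta_l)}{\zeta_1\bar\zeta_l}\prod_{j=1}^l|\zeta_j|^{2L}e^{-|\zeta_j|^2}.
\]
\end{thm}

By Schur's determinant formula, the right-hand side of \eqref{Lim12} equals
\begin{equation}\label{Lim12b}
-\Theta_2^{(*)}\prod_{j=3}^k\omega^{(*)}(\zeta_j)\det_{2\le i,j\le k}\Bigl(\cK^{(*)}\bigl((T\bar{\bs\zeta})_i,\zeta_j\bigr)\Bigr),
\end{equation}
and it is read in this way where $\cK^{(*)}(\bar\zeta_1,\zeta_2)=0$. The proof shows that \eqref{Lim11} and \eqref{Lim12b} extend continuously across the zeros of the remaining denominators.

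\begin{rem}[Corrections to the original statement]\label{Rem_Corr}
Apart from notation, Theorem~\ref{MainResult} differs from the statement printed in \cite{N} in four places. The first three are misprints there, and in each of them our version agrees with the one for the induced Ginibre ensemble in \cite[Theorem 3.7]{N23}.
\begin{enumerate}
\item The weights are evaluated at a single point $\zeta$ and contain the factor $1+f_\zeta$. In \cite{N} they are written with two points. Read literally, the two-point exponential would make the bulk limit of $D_{1,1}^{(N,3)}\ge0$ negative at $\bs\zeta=(0,t,-t)$ for large $t$.
\item In the off-diagonal edge limit, the argument $\sfd$ of $H$ is $\bar\zeta_1+\zeta_2$, not $\zeta_1+\bar\zeta_2$.
\item The last term of $\mathcal S_L$ is $fE(\xi\eta)$, not $fE(\chi\chi')$.
\item The factor $(1+|p|^2)^2$ in \eqref{Rescaled} is absent in \cite{N}. It is needed: \eqref{Reduction} gives
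\[
D_{1,1}^{(N,2)}(z,z)=-(1+|z|^2)^2D_{1,2}^{(N,2)}(z,z),
\]
while the two bulk limits at $\zeta_1=\zeta_2$ are $\pm\fc_{\mathbf b}/2$. Equivalently, one may omit this factor and multiply \eqref{D12} by $(1+|z_1|^2)(1+|z_2|^2)$. For $N=2$, this is the normalisation required by $\mathcal O_{1,1}+\mathcal O_{1,2}=1$.
\end{enumerate}
\end{rem}

\section{Finite $N$-kernel analysis: Proof of Theorem~\ref{Thm_Finite}}\label{Section4}

Rows and columns are indexed from $0$. We write $\be(v)=(1,v,v^2,\dots)^\tp$, with the length determined by the context. All identities below are rational in $(\lambda,\mu)$, so it is enough to prove them generically. The moment matrices and diagonal matrices that we invert are generically invertible, since they are positive definite when $\mu=\bar\lambda$ and $r_1<|\lambda|<r_2$.

\subsection{The moment matrix}
Let $\bM$ be the $(N-1)\times(N-1)$ matrix with entries $\int\bar z^iz^j\varpi(z|\lambda,\mu)w(z)\,dA(z)$, and let $\bH=\operatorname{diag}(h_0,\dots,h_{N-1})$. We start from the standard formula (cf.\ \cite{Bo98})
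\begin{equation}\label{Det}
\cD_N(\bs u,\bs v)=\frac{\det\bM}{\det\bH}\det_{2\le i,j\le k}\bigl(\be(v_j)^\tp\bM^{-1}\be(u_i)\bigr).
\end{equation}
To prove it, push $\varpi w\,dA$ forward to $\C^2$ by $z\mapsto(\bar z,z)$, add $\sum_{j=2}^k\epsilon_j\delta_{(u_j,v_j)}$, and call the resulting measure $\Omega$. Expanding both Vandermonde determinants gives Andr\'eief's identity
\[
\frac1{(N-1)!}\int\Delta(\bs s)\Delta(\bs t)\prod_{j=1}^{N-1}d\Omega(s_j,t_j)=\det\Bigl(\bM+\sum_{j=2}^k\epsilon_j\be(u_j)\be(v_j)^\tp\Bigr).
\]
The right-hand side equals $\det\bM\,\det(\delta_{i,j}+\epsilon_i\be(v_j)^\tp\bM^{-1}\be(u_i))$. Comparing the coefficients of $\epsilon_2\cdots\epsilon_k$ and using $Z_N=N!\det\bH$ gives \eqref{Det}.

Let $\bA_\lambda$ be the $N\times(N-1)$ matrix of multiplication by $z-\lambda$ in the monomial bases. Its nonzero entries are $(\bA_\lambda)_{j,j}=-\lambda$ and $(\bA_\lambda)_{j+1,j}=1$, and $\be(v)^\tp\bA_\lambda=(v-\lambda)\be(v)^\tp$. Since $w$ is radial, the two terms of $\varpi$ give
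\[
\bM=\bA_\mu^\tp\bH\bA_\lambda+(1+x)\bG,\qquad \bG=\operatorname{diag}(g_0,\dots,g_{N-2}),
\]
where, by \eqref{hj},
\begin{equation}\label{gj}
g_j=\frac{h_j+h_{j+1}}m=\frac{h_j}{n-j-1}=\frac{h_{j+1}}{j+L+1}.
\end{equation}

\subsection{Commuting the factors}
Define the $N\times N$ matrix
\[
\wt\bM=\bH\bA_\lambda\bG^{-1}\bA_\mu^\tp\bH+(1+x)\bH.
\]
The two Schur complements of the block matrix
\[
\begin{pmatrix}(1+x)\bG&\bA_\mu^\tp\bH\\-\bH\bA_\lambda&\bH\end{pmatrix}
\]
are $\bM$ and $\wt\bM/(1+x)$. Computing its determinant, and the lower right block of its inverse, from each of them gives the Woodbury identities
\begin{equation}\label{Woodbury}
\det\bH\,\det\bM=\frac{\det\bG\,\det\wt\bM}{1+x},\qquad \bA_\lambda\bM^{-1}\bA_\mu^\tp=\bH^{-1}-(1+x)\wt\bM^{-1}.
\end{equation}
The advantage of $\wt\bM$ is that it factorises.

\begin{lem}\label{Lem_Factor}
Let $\wh\bA_\lambda$ be the $(N+1)\times N$ matrix of multiplication by $z-\lambda$. Let $\wh\bH=\operatorname{diag}(\wh h_0,\dots,\wh h_N)$, where
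\[
\wh h_0=\frac{(1+x)\alpha}{x}\,h_0,\qquad \wh h_j=\frac{h_{j-1}h_j}{g_{j-1}}\quad(0<j<N),\qquad \wh h_N=(1+x)\beta\,h_{N-1}.
\]
Then
\begin{equation}\label{Factor}
\wt\bM=\wh\bA_\mu^\tp\,\wh\bH\,\wh\bA_\lambda\qquad\text{and}\qquad\sum_{j=0}^N\frac{t^j}{\wh h_j}=\wh R(t).
\end{equation}
\end{lem}

\begin{proof}
Both matrices are tridiagonal, with $-\mu\wh h_j$ in position $(j,j-1)$ and $-\lambda\wh h_j$ in position $(j-1,j)$. By \eqref{gj}, the equality of their diagonal entries reads
\[
h_j\bigl(1+x+(j+L)\mathbf 1_{j>0}+x(n-j-1)\mathbf 1_{j<N-1}\bigr)=\wh h_{j+1}+x\wh h_j.
\]
This holds because $\wh h_j=(j+L)h_{j-1}=(n-j)h_j$ for $0<j<N$, while $x\wh h_0=(nx-L)h_0$ and $\wh h_N=(N+L-(n-N)x)h_{N-1}$.

For the second identity we compare coefficients. For $0<j<N$, \eqref{gj} gives $1/\wh h_j=(1/h_{j-1}+1/h_j)/m$. Since $mx/(1+x)=\alpha+L$ and $m/(1+x)=\beta+n-N$, we also have
\[
\frac1{\wh h_0}=\frac1{mh_0}\Bigl(1+\frac L\alpha\Bigr),\qquad \frac1{\wh h_N}=\frac1{mh_{N-1}}\Bigl(1+\frac{n-N}\beta\Bigr).
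\]
It remains to note that $c_L=L/(mh_0)$ and $c_{L+N}=(n-N)/(mh_{N-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_Finite}]
A matrix of the form \eqref{Factor} is inverted by Christoffel's formula:
\begin{equation}\label{Christoffel}
\det\wt\bM=\wh R(x)\det\wh\bH,\qquad (u-\mu)(v-\lambda)\,\be(v)^\tp\wt\bM^{-1}\be(u)=\wh R(uv)-\frac{\wh R(u\lambda)\wh R(\mu v)}{\wh R(x)}.
\end{equation}
Indeed, let $\bC_\lambda$ be the unitriangular matrix obtained by placing the column $(1,0,\dots,0)^\tp$ in front of $\wh\bA_\lambda$. Then $\bY=\bC_\mu^\tp\wh\bH\bC_\lambda$ has determinant $\det\wh\bH$ and lower right block $\wt\bM$, and
\[
\wh R(uv)=\be(v)^\tp\wh\bH^{-1}\be(u)=\bigl(1,\ (v-\lambda)\be(v)^\tp\bigr)\,\bY^{-1}\begin{pmatrix}1\\(u-\mu)\be(u)\end{pmatrix}.
\]
At $(u,v)=(\mu,\lambda)$, Cramer's rule gives the first identity in \eqref{Christoffel}. By block inversion, $\bY^{-1}-(0\oplus\wt\bM^{-1})$ has rank one. Hence $\wh R(uv)-(u-\mu)(v-\lambda)\be(v)^\tp\wt\bM^{-1}\be(u)$ is a function of $u$ times a function of $v$. Its values on $u=\mu$ and on $v=\lambda$ give the second identity.

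By the definition of $\wh\bH$, we have $\det\bG\,\det\wh\bH=(1+x)^2\alpha\beta x^{-1}(\det\bH)^2$. The first identities in \eqref{Woodbury} and \eqref{Christoffel} therefore give
\[
\frac{\det\bM}{\det\bH}=\frac{(1+x)\alpha\beta}{x}\,\wh R(x).
\]
Multiplying the second identity in \eqref{Woodbury} by $\be(v)^\tp$ on the left and by $\be(u)$ on the right, we get
\[
(u-\mu)(v-\lambda)\,\be(v)^\tp\bM^{-1}\be(u)=\frac{mR(uv)}{1+uv}-(1+x)\,\be(v)^\tp\wt\bM^{-1}\be(u).
\]
By \eqref{Christoffel}, this says that $\be(v)^\tp\bM^{-1}\be(u)=\cK_N(u,v)$. Thus \eqref{Det} becomes \eqref{FiniteD}.
\end{proof}

\section{Proof of the scaling limits}\label{Section5}

The functions \eqref{D11} and \eqref{D12}, and the claimed bulk limits, are invariant under a common rotation of their arguments. We may therefore assume that $\theta=0$ and $p\ge0$. Throughout this section,
\[
u=p+\fs\frac\xi\nu,\qquad v=p+\fs\frac\eta\nu,\qquad \lambda=p+\fs\frac\chi\nu,\qquad \mu=p+\fs\frac{\chi'}\nu,\qquad z=p+\fs\frac\zeta\nu.
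\]

\subsection{Limits of the eigenvalue kernel and the boundary terms}
In the first three cases, define $J$, $\wh J$ and $\Lambda$ by the table
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c|c}
&J(y)&\wh J(y)-J(y)&\Lambda\\\hline
(\mathbf b)&1&0&\fc_{\mathbf b}\\
(\mathbf e)&F(y)&-\phi(y)/\sfa&-\sqrt{2\pi}\,\fc_\fs\,\sfa\\
(\mathbf w)&L_\rho(y)&\dfrac{\phi(y+r)}{r+\sfa}+\dfrac{\phi(y-r)}{r-\sfa}&r^2-\sfa^2
\end{array}
\]
and put $\sfR(\xi,\eta)=e^{\xi\eta}J(\xi+\eta)$, $\wh\sfR(\xi,\eta)=e^{\xi\eta}\wh J(\xi+\eta)$ and $\sfw(\zeta)=e^{-|\zeta|^2}$. In case $(\mathbf s)$, put
\[
\sfR(\xi,\eta)=E(\xi\eta),\quad \wh\sfR(\xi,\eta)=E(\xi\eta)+\frac1{(\chi\chi'-L)\Gamma(L)},\quad \Lambda=\frac{\chi\chi'-L}{\chi\chi'},\quad \sfw(\zeta)=|\zeta|^{2L}e^{-|\zeta|^2}.
\]

\begin{lem}\label{Lem_Asym}
In each case there are functions $\gamma=\gamma_N$, holomorphic and without zeros in a fixed neighbourhood of $p$, such that
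\begin{gather*}
\gamma(u)\gamma(v)R(uv)\to\sfR(\xi,\eta),\qquad \gamma(u)\gamma(v)\wh R(uv)\to\wh\sfR(\xi,\eta),\\
\frac{\alpha\beta}{N^q\nu^2x}\to\Lambda,\qquad \frac{(1+p^2)\,w(z)}{\gamma(\bar z)\gamma(z)}\to\sfw(\zeta).
\end{gather*}
The convergence is locally uniform in $\xi,\eta,\chi,\chi',\zeta\in\C$, away from the zeros of the denominators in $\wh\sfR$ and $\Lambda$.
\end{lem}

\begin{proof}
\emph{The case $p=0$.} Here $L$ is fixed and $\nu^2=m+1$. Take $\gamma=\nu^{-L}$ and let
\[
\tau_j=\frac{\Gamma(m)}{\Gamma(m-j-L)\,(m+1)^{j+L}},\qquad 0\le j\le N.
\]
Then $\tau_j\to1$ for fixed $j$, and $0\le\tau_j\le1$ because $\Gamma'(y)/\Gamma(y)\le\log y$. By \eqref{Rdef},
\[
\gamma^2R(uv)=(1+uv)\sum_{j=0}^{N-1}\frac{\tau_j\,(\xi\eta)^j}{\Gamma(j+L+1)},\qquad
\gamma^2(\wh R-R)(uv)=\frac{\tau_0}{\alpha\,\Gamma(L)}+\frac{\tau_N\,(\xi\eta)^N}{\beta\,\Gamma(L+N)}.
\]
Moreover $\nu^2x=\chi\chi'$, $\alpha\to\chi\chi'-L$ and $\beta/N\to1$. The first three limits follow by dominated convergence, and the fourth is immediate. For $L=0$, the same computation covers case $(\mathbf b)$ with $a=p=0$.

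\smallskip
\emph{The case $p>0$.} Let $W(t)=t^L(1+t)^{-m}$, with principal branches, and take $\gamma(u)=W(pu)/\sqrt{W(p^2)}$. Then
\begin{equation}\label{Gauge}
\frac{\gamma(u)\gamma(v)}{W(uv)}=\Bigl(1+\frac{(u-p)(v-p)}{(1+pu)(1+pv)}\Bigr)^m\to e^{\xi\eta}.
\end{equation}
This gives the fourth limit, since $w(z)=W(|z|^2)/(1+|z|^2)$.

Put $\sigma=p\nu$ and $t=p^2e^{s/\sigma}$, and define
\[
B_\ell(s)=\frac{c_\ell}{\sigma}\,\frac{t^\ell}{(1+t)^m},\qquad I_\ell(s)=\int_{-\infty}^sB_\ell(s')\,ds'.
\]
For $0<\ell<m$, Euler's beta integral shows that $B_\ell$ is a probability density on $\R$. Both functions are holomorphic for $|\operatorname{Im}s|<\pi\sigma$. At the endpoints $B_0=B_m=0$, and we set $I_0=1$ and $I_m=0$. By \eqref{gj}, the following sum telescopes:
\[
t\,(WR)'(t)=\frac{W(t)}m\sum_{j=0}^{N-1}\frac{(j+L)t^j-(n-j-1)t^{j+1}}{h_j}=W(t)\bigl(c_L-c_{L+N}t^N\bigr).
\]
As $t\downarrow0$, $W(t)R(t)$ tends to $0$ if $L>0$ and to $1$ if $L=0$. Hence
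\begin{equation}\label{Beta}
(WR)(t)=I_L(s)-I_{L+N}(s),\qquad W(t)(\wh R-R)(t)=\frac\sigma\alpha B_L(s)+\frac\sigma\beta B_{L+N}(s).
\end{equation}

Let $\ell_0=mp^2/(1+p^2)$, and let $\ell=\ell(N)\in[0,m]$ be such that $y_N=(\ell-\ell_0)/\sigma\to y\in[-\infty,\infty]$. We claim that
\begin{equation}\label{CLT}
B_\ell(s)\to\phi(s-y),\qquad I_\ell(s)\to F(y-s)\qquad\text{locally uniformly for }s\in\C,
\end{equation}
where $\phi(\pm\infty)=F(\infty)=0$ and $F(-\infty)=1$. For $\ell=0$ and $\ell=m$ this holds by definition. Otherwise $B_\ell(s)=C_N^{-1}e^{y_Ns+\psi_N(s)}$, where $C_N$ is the normalising integral and
\[
\psi_N(s)=\frac{\ell_0s}\sigma-m\log\frac{1+t}{1+p^2},\qquad \psi_N(0)=\psi_N'(0)=0,\qquad \psi_N''(s)=-\frac{m\,t}{\sigma^2(1+t)^2}\to-1.
\]
Thus $\psi_N(s)\to-s^2/2$ locally uniformly on $\C$, and $\psi_N$ is concave and nonpositive on $\R$. If $y$ is finite, concavity gives $y_Ns+\psi_N(s)\le-|s|$ for real $|s|\ge2|y|+4$ and large $N$. So \eqref{CLT} follows by dominated convergence. If $y=\infty$, integrating over $[M+1,M+2]$ gives $C_N\ge\varepsilon_Me^{(M+1)y_N}$ with $\varepsilon_M>0$, for every $M>0$. Hence $B_\ell\to0$ uniformly on $|s|\le M$, and $I_\ell(0)\le1/(y_NC_N)\to0$. The case $y=-\infty$ is symmetric. This proves \eqref{CLT}.

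In the strongly non-unitary regime,
\begin{equation}\label{Strong}
\frac{\ell_0-L}N=\frac{(b+1)p^2-a}{1+p^2},\qquad \frac{L+N-\ell_0}N=\frac{a+1-bp^2}{1+p^2},\qquad \frac{\sigma^2}N\to\frac{(a+b+1)p^2}{(1+p^2)^2}.
\end{equation}
In the weakly non-unitary regime, $\ell_0=L+N/2$ and $N/(2\sigma)\to r$. So the limits $(y_-,y_+)$ of $y_N$ for $\ell=L$ and $\ell=L+N$ are $(-\infty,\infty)$ in the bulk, $(-\infty,0)$ at the outer edge, $(0,\infty)$ at the inner edge, and $(-r,r)$ in case $(\mathbf w)$.

For $t=uv$ we have $s\to\fs\sfd$. Also $mx/(1+x)=\ell_0+\sigma\fs\sfa+O(1)$, so that $\alpha/\sigma\to\fs\sfa-y_-$ and $\beta/\sigma\to y_+-\fs\sfa$. By \eqref{CLT}, the two expressions in \eqref{Beta} converge to
\[
\int_{y_-}^{y_+}\phi(\fs\sfd-y)\,dy=J(\sfd)\qquad\text{and}\qquad\frac{\phi(\fs\sfd-y_-)}{\fs\sfa-y_-}+\frac{\phi(\fs\sfd-y_+)}{y_+-\fs\sfa}=\wh J(\sfd)-J(\sfd).
\]
Together with \eqref{Gauge}, this gives the first two limits.

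For the third, note that $\nu^2x\sim\sigma^2$. In case $(\mathbf w)$, $\alpha\beta/\sigma^2\to r^2-\sfa^2$. In the bulk, \eqref{Strong} gives $\alpha\beta/(N\sigma^2)\to\fc_{\mathbf b}$. At an edge, one of $\alpha,\beta$ equals $-\sigma\sfa+O(1)$, the other is asymptotic to $N$, and $\sqrt N/\sigma\to\sqrt{2\pi}\,\fc_\fs$ by \eqref{Strong}.
\end{proof}

\subsection{Proof of Theorem~\ref{MainResult}: convergence}
Let $u_j=p+\fs\xi_j/\nu$, $v_j=p+\fs\eta_j/\nu$ and $(\chi,\chi')=(\eta_1,\xi_1)$. The function
\[
P_N(\bs\xi,\bs\eta)=\frac{\prod_{j=1}^k\gamma(u_j)\gamma(v_j)}{N^q\,\nu^{4k-2}\,(1+p^2)^k}\,\cD_N(\bs u,\bs v)
\]
is holomorphic on any given ball in $\C^{2k}$ once $N$ is large. We insert Lemma~\ref{Lem_Asym} into Theorem~\ref{Thm_Finite}, using $(u-\mu)(v-\lambda)=f/\nu^2$ and $m\sim\nu^2(1+p^2)^2$. This gives
\begin{equation}\label{Plimit}
P_N(\bs\xi,\bs\eta)\to P(\bs\xi,\bs\eta)=\Lambda\,\wh\sfR(\chi',\chi)\det_{2\le i,j\le k}\bigl(\kappa(\xi_i,\eta_j)\bigr),
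\end{equation}
where
\begin{equation}\label{kappa}
\kappa(\xi,\eta)=\frac{\sfR(\xi,\eta)}f-\frac1{f^2}\Bigl(\wh\sfR(\xi,\eta)-\frac{\wh\sfR(\xi,\chi)\,\wh\sfR(\chi',\eta)}{\wh\sfR(\chi',\chi)}\Bigr).
\end{equation}
In the cases $(\mathbf b)$, $(\mathbf e)$, $(\mathbf w)$ and $(\mathbf s)$, the prefactor $\Lambda\wh\sfR(\chi',\chi)$ equals, respectively,
\begin{equation}\label{Prefactor}
\fc_{\mathbf b}\,e^{\chi\chi'},\qquad \fc_\fs\mathcal F(\sfa)\,e^{\chi\chi'},\qquad \mathcal L_\rho(\sfa)\,e^{\chi\chi'},\qquad \frac{\mathcal E(\chi\chi')}{\chi\chi'}.
\end{equation}
These are entire functions which are positive at the origin. Hence no denominator vanishes identically, and \eqref{Plimit} holds locally uniformly outside the zero set $Z$ of a nonzero entire function on $\C^{2k}$.

The maximum principle removes this restriction. Through any point of $Z$, choose a complex line not contained in $Z$. In that line, choose a circle centred at the point and disjoint from $Z$. The sequence $P_N$ converges uniformly on the union of all sufficiently small translates of the circle. It is therefore uniformly Cauchy on the discs that they bound, and these cover a neighbourhood of the point. So $P$ extends to an entire function, and \eqref{Plimit} holds locally uniformly on $\C^{2k}$.

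Now let $l\in\{1,2\}$. Take $\bs\eta=\bs\zeta$, and take $\bs\xi=\bar{\bs\zeta}$ if $l=1$ and $\bs\xi=T\bar{\bs\zeta}$ if $l=2$. Then $(\chi,\chi')=(\zeta_1,\bar\zeta_l)$. We have $\nu^2\varpi(z|\lambda,\mu)\to1+f_\zeta$ and $(1+p^2)^2\nu^2/m\to1$. By \eqref{Reduction}, \eqref{Rescaled} and the last limit in Lemma~\ref{Lem_Asym},
\begin{equation}\label{Unified}
N^{-q}\,\mathfrak D_{1,l}^{(N,k)}(\bs\zeta)\to(-1)^{l-1}P(\bs\xi,\bs\zeta)\prod_{j=1}^k\sfw(\zeta_j)\prod_{j=l+1}^k(1+f_{\zeta_j}),
\end{equation}
uniformly on compact subsets of $\C^k$. The limit is continuous. By the identity theorem, the points $\bs\zeta$ with $(\bs\xi,\bs\zeta)\notin Z$ are dense.

\subsection{Proof of Theorem~\ref{MainResult}: identification of the limits}
It remains to rewrite \eqref{Unified} as \eqref{Lim11} and \eqref{Lim12b}. Since $\xi\chi+\chi'\eta-\chi\chi'=\xi\eta-f$, in the first three cases \eqref{kappa} reads
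\[
\kappa=\frac{e^{\xi\eta-f}\,\Phi}{f^2\wh J(\sfa)},\qquad \Phi=\wh J(\sfb)\wh J(\sfc)-e^f\wh J(\sfa)\wh J(\sfd)+fe^f\wh J(\sfa)J(\sfd).
\]
From $\sfb+\sfc=\sfa+\sfd$ and $\sfb\sfc-\sfa\sfd=f$ we obtain
\begin{equation}\label{phiphi}
\phi(\sfb-y)\phi(\sfc-y)=e^f\phi(\sfa-y)\phi(\sfd-y)\qquad\text{for all }y.
\end{equation}

\begin{itemize}
\item[$(\mathbf b)$] Here $\Phi=1-e^f+fe^f$, so $\kappa=e^{\xi\eta-f}\cK^{(\mathbf b)}$.

\item[$(\mathbf e)$] Here $\wh J=F+F'/\sfa$ and $\mathcal F(\sfa)=-\sqrt{2\pi}\,\sfa\wh J(\sfa)$. The definition of $H$ becomes
\[
\wh J(\sfa)H=\Bigl(1+\frac1\sfa\frac d{dy}\Bigr)\Bigl[e^{-f}F(\sfb+y)F(\sfc+y)-F(\sfd+y)F(\sfa+y)+fF(\sfd)F(\sfa+y)\Bigr]_{y=0}.
\]
This differs from $e^{-f}\Phi$ by $\sfa^{-2}\bigl(e^{-f}\phi(\sfb)\phi(\sfc)-\phi(\sfa)\phi(\sfd)\bigr)$, which is zero by \eqref{phiphi}. So $\kappa=\cK^{(\mathbf e)}$.

\item[$(\mathbf w)$] Multiplying out gives $\Lambda\wh J(\sfa)J(\sfd)=\Lambda L_\rho(\sfa)L_\rho(\sfd)+\mathcal B(\sfd,\sfa)$ and
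\[
\Lambda\wh J(y)\wh J(y')=\Lambda L_\rho(y)L_\rho(y')+\mathcal B(y,y')+\mathcal B(y',y)+\mathcal C(y,y')+\sum_\pm\frac{r\pm\sfa}{r\mp\sfa}\,\phi(y\mp r)\phi(y'\mp r).
\]
In $\Lambda\Phi$, the sums over $\pm$ cancel by \eqref{phiphi}, and the remaining terms are $\mathcal H_\rho$. Since $\Lambda\wh J(\sfa)=\mathcal L_\rho(\sfa)$, we get $\kappa=e^{\xi\eta-f}\cK^{(\mathbf w)}$.

\item[$(\mathbf s)$] Multiply \eqref{kappa} by $f^2\mathcal E(\chi\chi')=f^2(\chi\chi'-L)\wh\sfR(\chi',\chi)$. The two terms containing $\Gamma(L)^{-2}$ cancel, and the remaining terms are $\mathcal S_L$. So $\kappa=\cK^{(\mathbf s)}$.
\end{itemize}

In the cases $(\mathbf e)$ and $(\mathbf s)$ we have $\omega^{(*)}(\zeta)=(1+f_\zeta)\sfw(\zeta)$, and \eqref{Prefactor} gives $\Theta_l^{(*)}=\Lambda\wh\sfR(\chi',\chi)\prod_{j\le l}\sfw(\zeta_j)$. Thus \eqref{Unified} is the claimed limit.

In the cases $(\mathbf b)$ and $(\mathbf w)$, the factor $e^{\xi\eta-f}$ is a function of $\xi$ times a function of $\eta$, so it can be taken out of the determinant. Together with $e^{\chi\chi'}$ from \eqref{Prefactor} and the weights $\sfw(\zeta_j)$, it contributes the exponential of
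\[
\sum_{j=1}^k\bigl(\xi_j\zeta_j-|\zeta_j|^2\bigr)-\sum_{j=2}^k(\xi_j-\chi')(\zeta_j-\chi)=-\sum_{j=l+1}^kf_{\zeta_j}.
\]
Indeed, the first sum vanishes for $l=1$. For $l=2$ it equals $-|\zeta_1-\zeta_2|^2$, which is the term $j=2$ of the second sum. This produces the weights $(1+f_\zeta)e^{-f_\zeta}$ and completes the proof of Theorem~\ref{MainResult}. \qed

\section{Concluding remarks}\label{Section6}

\begin{enumerate}
\item The $k$-point correlation function of the eigenvalues is the determinant of $mR(\bar z_iz_j)w(z_i)/(1+\bar z_iz_j)$. By Lemma~\ref{Lem_Asym}, after division by $\nu^{2k}$ it converges to $\det(\sfw(\zeta_i)\sfR(\bar\zeta_i,\zeta_j))_{i,j=1}^k$. Wherever this determinant is nonzero, dividing \eqref{Unified} by it gives the limits of the overlaps normalised as conditional expectations.

\item If we divide all variables by $\sqrt n$ and let $n\to\infty$ with $N$ and $L$ fixed, Theorem~\ref{Thm_Finite} becomes a formula for the induced Ginibre ensemble. There $\alpha=x-L$ and $\beta=N+L-x$, and $\wh R$ is replaced by
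\[
\sum_{j=0}^{N-1}\frac{t^j}{\Gamma(j+L+1)}+\frac1{(x-L)\Gamma(L)}+\frac{t^N}{(N+L-x)\Gamma(N+L)}.
\]
For $L=0$, the prefactor in \eqref{FiniteD} becomes $N\sum_{j<N}x^j/j!-x\sum_{j<N-1}x^j/j!$, in agreement with \cite[Theorem 1]{ATTZ}.

\item Lemma~\ref{Lem_Factor} relies on the radial symmetry of $w$ and on the relations \eqref{gj}. We do not know whether it has an analogue for the elliptic Ginibre ensemble, which is proposed as an open problem in \cite{N}.
\end{enumerate}

\end{document}
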